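# Learning Decision Trees with No Extra Outliers: How Much Larger Must the Tree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gahlawat and Zehavi studied the task of finding a decision tree of size $s$, or of depth $d$, that misclassifies at most $t$ examples. They proved it W[1]-hard even when $\delta_{max}$, the largest number of features in which two differently labeled examples differ, is constant. Their algorithms take time exponential in $t$. We ask how much larger the tree must be if a large budget $t$ is to be met exactly and efficiently. For every fixed $\delta=\delta_{max}$, we give a polynomial-time algorithm that incurs no extra outlier and returns a tree of depth $O(\delta^2d)$ and size $O(s^{\lfloor\delta/2\rfloor+1})$. On bounded domains, the size is $O(s^{\lceil\delta/2\rceil})$. Under the Strongish Planted Clique Hypothesis, these size bounds are optimal up to a constant factor, even among FPT algorithms: the second for every $\delta$, and the first whenever $4\nmid\delta$. Under the same hypothesis, a constant-factor loss in depth is unavoidable.

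## 1 Introduction

A decision tree explains a data set only as long as the tree is small, and on noisy data a small tree has to misclassify some examples. Finding small trees is NP-hard [7], and a recent line of work asks which properties of the data make the task tractable [4, 9, 11, 14].

Gahlawat and Zehavi [5] brought misclassified examples, called *outliers*, into this line of work. In DTSO (resp., DTDO), we receive a classification instance $E$ and integers $s$ (resp., $d$) and $t$. We seek a decision tree (DT) of size at most $s$ (resp., depth at most $d$) with at most $t$ outliers. Two parameters of the data matter here: the domain size $D_{max}$, and the largest number $\delta_{max}$ of features in which a positive and a negative example differ. Both problems are W[1]-hard in $s$ (resp., $d$) even if $\delta_{max}\le3$, and both are FPT when $\delta_{max}$ and $t$ are added to the parameter [5].

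At a fixed noise rate, however, $t$ grows linearly with the data. We therefore ask the following question.

> *Suppose that $t$ is large and may not be exceeded. Can it be met efficiently by a larger tree, and how much larger must that tree be?*

The hardness proof in [5] suggests an optimistic answer. It starts from Partial Vertex Cover, where a single extra vertex restores fixed-parameter tractability [8]. On the other hand, it is not clear that any bound independent of $t$ is possible: a tree that exceeds the budget by only $\varepsilon t$ may need about $\varepsilon t$ further tests to be repaired.

**Previous Work.** For $t=0$, Ordyniak and Szeider [14] gave FPT algorithms for the solution size combined with $\delta_{max}+D_{max}$, and Eiben et al. [4] removed $D_{max}$. Komusiewicz et al. [11] gave a faster algorithm for bounded domains and extended their approach to misclassifications. Kobourov et al. [9] gave a dynamic program over boxes that is polynomial for a fixed number of features. Harviainen, Sommer and Sorge [6] strengthened the W[1]-hardness of DTSO to $\delta_{max}=D_{max}=2$. All these results concern exact solutions. The inapproximability results for tree size in [10, 15] place no bound on $\delta_{max}$. We know of no earlier approximation algorithm for DTSO or DTDO that keeps the budget $t$ and whose guarantee depends only on $\delta_{max}$ and the optimum.

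**Our Contribution.** We say that an algorithm *solves DTSO with size $g(s)$* if, on every Yes-instance $(E,s,t)$, it returns a DT of size at most $g(s)$ with at most $t$ outliers. Solving DTDO with depth $g(d)$ is defined analogously. We first show that the optimistic answer is wrong, assuming the Strongish Planted Clique Hypothesis (SPCH) of Manurangsi, Rubinstein and Schramm [12].

**Theorem 1.1.** *Assume SPCH, and fix $\delta$. On instances with $\delta_{max}\le\delta$, no algorithm that is FPT in $s$ (resp., $d$) does any of the following.*

1. *For $\delta\ge3$, solve DTSO with size $o(s^{\lceil\delta/2\rceil})$, even if $D_{max}=2$.*
2. *For $\delta\equiv2\pmod4$, solve DTSO with size $o(s^{\delta/2+1})$.*
3. *For $\delta\ge3$ and a fixed $\varepsilon>0$, solve DTDO with depth $(\sqrt2-\varepsilon)d$, even if $D_{max}=2$.*

Our main result is an algorithm that matches both lower bounds on the size and controls the depth at the same time. An *$(s,d)$-tree* is a DT of size at most $s$ and depth at most $d$.

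**Theorem 1.2.** *Given $E$ with $\delta=\delta_{max}\ge1$ and integers $s,d\ge1$, one can compute a DT $T$ that has no more outliers than any $(s,d)$-tree and satisfies*
$$dep(T)\le43\delta^2d,\qquad |T|\le3(128\delta s)^{\lfloor\delta/2\rfloor+1},\qquad |T|\le D_{max}^{O(\delta^2)}\,s^{\lceil\delta/2\rceil}.$$
*The algorithm is deterministic and takes time $d^{O(\delta)}D_{max}^{O(\delta^3)}\|E\|^{O(1)}$, which is polynomial for fixed $\delta$.*

By trying each value of $d$, we obtain a $43\delta^2$-approximation for the least depth of a DT with at most $t$ outliers. For the size, the two theorems give the following best achievable exponents of $s$ under SPCH. (An exponent below 1 is trivially impossible.)

| $\delta_{max}$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| bounded domain | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| arbitrary domain | 1 | 2 | 2 | in $[2,3]$ | 3 | 4 | 4 |

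The exponent remains undetermined only for arbitrary domains with $4\mid\delta_{max}$.

Finally, at the price of larger constants, the algorithm becomes FPT for exactly the parameters for which [5] proved W[1]-hardness.

**Theorem 1.3.** *In the setting of Theorem 1.2, a DT of depth $O(\delta^4d)$ and size $2^{O(\delta^4)}s^{\lfloor\delta/2\rfloor+1}$ with no more outliers than any $(s,d)$-tree can be computed in time $2^{O(\delta^4)}d^{O(\delta)}\|E\|^{O(1)}$.*

The algorithm recursively measures how much can be gained on the examples in which a given feature deviates from a common center. Either the most profitable features together do at least as well as the optimal tree, or a fixed share of their profit lies on one path of that tree. A dichotomy of this kind underlies the parameterized approximations for partial covering [8, 13], and our way of exploiting the second case is modeled on Bar-Yehuda's homogeneous weights [1]. Unlike in covering problems, a test here affects examples of both labels, so gains can cancel.

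## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and mostly follow the notation of [5].

**Classification Instances.** An *example* assigns an integer to each feature of a finite set $F$. A *classification instance* (CI) $E$ is a finite collection of examples, each labeled positive or negative, and $\|E\|$ is its encoding length. A collection is *uniform* if all its labels agree. $D_{max}$ is the largest number of values taken by one feature. If $E$ is not uniform, then any two examples differ in at most $2\delta_{max}$ features.

We allow repeated examples, as does the reduction in [6]. Our Boolean lower bounds use them. For arbitrary domains, our lower bounds on the size hold without them (Observation 3.4).

**Decision Trees.** Each *test node* $v$ of a DT $T$ has a feature $f(v)$ and an integer threshold $\lambda(v)$. It sends an example $e$ left if $e(f(v))\le\lambda(v)$, and right otherwise. Each leaf has a label. The *size* $|T|$ is the number of test nodes, and $dep(T)$ is the largest number of test nodes on a root-to-leaf path. We write $\mathrm{out}(T,X)$ for the number of examples of $X$ that reach a leaf of the opposite label.

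**Parameterized Complexity.** An algorithm is *FPT* in $k$ if it runs in time $\phi(k)\|E\|^{O(1)}$. The function $\phi$ and all guarantees $g$ are assumed to be computable.

**Planted Cliques.** SPCH [12] asserts that there is a constant $\theta\in(0,\frac12)$ with the following property. No randomized $n^{o(\log n)}$-time algorithm accepts $\mathcal G(n,\frac12)$ with probability at most $\frac13$, and accepts it with probability at least $\frac23$ after a clique on $\lceil n^\theta\rceil$ vertices has been planted.

A graph is *$(K,\Lambda)$-sparse* if every set $U$ of at most $K$ vertices spans at most $\Lambda|U|$ edges.

**Proposition 2.1** ([12, Lemmas 4 and 5]). *Let $\theta\in(0,1)$, $\ell\ge K\ge20$, $K\ell\le n^{0.99\theta}$, and $N=\lceil10Kn^{(1-\theta)\ell}\rceil$. In randomized time polynomial in $n$ and $N$, an $n$-vertex graph $G_0$ can be mapped to a graph $G$ on at most $N$ vertices such that:*

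- *if $G_0$ has a clique on $\lceil n^\theta\rceil$ vertices, then $G$ has a $K$-clique with probability at least $0.9$;*
- *if $G_0\sim\mathcal G(n,\frac12)$, then $G$ is $\big(K,\frac{10^7\log n}{\ell\theta^2}\big)$-sparse with probability at least $0.9$.*

## 3 Hardness for DTSO and DTDO

In the instances below, a tree can save outliers on an $r$-clique only by spending a test on each of its vertices. A large clique lets $O(k)$ tests save $\binom kr$ outliers, whereas in a sparse graph each test saves only a few.

### 3.1 Construction

Fix $r\ge2$. Let $G$ be a graph whose vertices are positive integers, and let $H_1,\dots,H_M$ be its $r$-cliques. Every vertex is a feature, and $x_A$ denotes the indicator vector of $A\subseteq V(G)$. We define two CIs, each with one *block* per clique $H_i$.

- In $E_1$, the block of $H_i$ contains $x_A$ for every $A\subseteq H_i$. This example is positive iff $|A|$ is odd.
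- The CI $E_2$ is defined for even $r$ and has one more feature $z$. Let $v_i=\min H_i$. For every $A\subseteq H_i\setminus\{v_i\}$, the block contains $x_A$ with $z=2v_iM+i$, and this example is positive iff $|A|$ is odd. Each negative example also has a positive *twin*, which differs from it only by having $z=(2v_i+1)M+i$.

In $E_1$, differently labeled examples come from sets of different sizes, so $\delta_{max}\le2r-1$. In $E_2$, the negative examples have $|A|\le r-2$, so $\delta_{max}\le1+(r-1)+(r-2)=2r-2$.

Let $\nu$ be the number of negative examples in a block. Thus, $\nu=2^{r-1}$ in $E_1$ and $\nu=2^{r-2}$ in $E_2$. For $k\ge r$, set $t=\nu M-\binom kr$.

### 3.2 Some Preliminaries and Observations

**Observation 3.1.** *Suppose that a DT does not test some vertex $u\in H_i$, where $u\ne v_i$ in the case of $E_2$. Then it misclassifies exactly $\nu$ of the non-twin examples in the block of $H_i$.*

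*Proof.* Pair the example of each set $A\not\ni u$ with that of $A\cup\{u\}$. In each of these $\nu$ pairs, the two examples have different labels and reach the same leaf. ∎

The next two lemmas give the two directions of the reduction, for $E\in\{E_1,E_2\}$.

**Lemma 3.2.** *If $G$ has a $k$-clique $Q$, then $(E,3k,t)$ is a Yes-instance of DTSO.*

*Proof.* Test the vertices of $Q$ along the leftmost path, with threshold 0 and with positive leaves as right children. For $E_1$, end the path in a negative leaf. For $E_2$, end it in a subtree with $2k$ tests on $z$ that answers "negative" iff $2vM<z\le(2v+1)M$ for some $v\in Q$. This classifies all twins correctly.

If $H_i\subseteq Q$, then the only example of its block that reaches a negative leaf is the negative example with $A=\emptyset$. Hence, the block has $\nu-1$ outliers. If $H_i\not\subseteq Q$, then either Observation 3.1 applies, or $E=E_2$ and $v_i\notin Q$, in which case the whole block is classified as positive. Either way, the block has $\nu$ outliers. ∎

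**Lemma 3.3.** *If $G$ is $(K,\Lambda)$-sparse, $|T|\le K$, and $\mathrm{out}(T,E)\le t$, then $\binom kr\le(4\Lambda)^{r-1}|T|$.*

*Proof.* Let $U$ consist of the vertices tested by $T$ and the vertices $v$ such that $T$ tests $z$ with a threshold in $(2vM,(2v+2)M]$. Then $|U|\le|T|$.

The block of a clique $H_i\not\subseteq U$ has at least $\nu$ outliers. Indeed, either Observation 3.1 applies, or $E=E_2$ and $v_i\notin U$, in which case every negative example of the block reaches the same leaf as its twin. Hence, $U$ contains at least $\binom kr/\nu$ of the cliques $H_i$.

On the other hand, $G[U]$ is $2\Lambda$-degenerate, so it has at most $(2\Lambda)^{r-1}|U|$ cliques of size $r$. The claim follows since $\nu\le2^{r-1}$. ∎

The CI $E_2$ has no repeated examples. They can be removed from $E_1$ by enlarging the domain.

**Observation 3.4.** *In $E_1$, multiply the examples of the $i$-th block by $i$, and give its example $x_\emptyset$ the value 1 in a new feature that is 0 in all other examples. The resulting CI has no repeated examples and has $\delta_{max}\le2r-1$. It satisfies Lemma 3.2, and it satisfies Lemma 3.3 with the right-hand side doubled.*

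*Proof.* The modified examples $x_\emptyset$ differ from any positive example in at most $r+1\le2r-1$ features. The tree of Lemma 3.2 behaves as before. Observation 3.1 remains valid except for the at most $|T|$ blocks whose new feature is tested, and these save at most $\nu|T|$ further outliers. ∎

### 3.3 Inapproximability proofs

We need one more lemma for the depth.

**Lemma 3.5.** *Let $r=2$ and $t'=2M-k(k-1)$. If $G$ has a $k$-clique, then $(E_1,k,t')$ is a Yes-instance of DTDO. If $G$ is $(K,\Lambda)$-sparse and a DT of depth $d'\le K$ has at most $t'$ outliers, then $k(k-1)\le\binom{d'}2+2\Lambda d'$.*

*Proof.* For a $k$-clique $Q$, take the DT of depth $k$ that computes the parity of the features in $Q$. It has no outlier in the blocks of the edges inside $Q$, and two in every other block.

For the second claim, say that a block with $o$ outliers *saves* $2-o$. Let $P$ be the set of vertices tested on the path of $x_\emptyset$. The edges inside $P$ save at most $2\Lambda d'$ in total.

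Consider an edge $uv$ with $v\notin P$. The examples $x_\emptyset$ and $x_{\{v\}}$ reach the same leaf, so the block saves at most 1. If it saves 1, then $x_{\{u\}}$ and $x_{\{u,v\}}$ reach different leaves. Thus, $v$ is tested on the path of $x_{\{u\}}$ after this path has left that of $x_\emptyset$. If it leaves at the $i$-th node, then $u$ is the feature of that node, and there are at most $d'-i$ choices for $v$. Hence, these edges save at most $\binom{d'}2$ in total. ∎

*Proof of Theorem 1.1.* For the first statement, use $E_1$ with $r=\lceil\delta/2\rceil$. For the second, use $E_2$ with $r=\delta/2+1$, which is even. Suppose that an algorithm $\mathcal A$ solves DTSO with size $g(s)=o(s^r)$ in time $\phi(s)\|E\|^{O(1)}$. For each positive integer $\Lambda$, let $k$ be the least integer with
$$k\ge\max\{20,r\}\quad\text{and}\quad2(4\Lambda)^{r-1}g(3k)<\binom kr,$$
and let $K=\max\{k,\lceil g(3k)\rceil\}$.

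Given an $n$-vertex graph $G_0$, spend $n$ steps computing $k$, $K$ and $\phi(3k)$ for $\Lambda=1,2,\dots$. Take the largest $\Lambda$ reached for which $\phi(3k)\le n$ and $\Lambda K\le\log n$. This $\Lambda$ tends to infinity with $n$. Set $\ell=\lceil10^7\log n/(\Lambda\theta^2)\rceil$. For large $n$, Proposition 2.1 applies, and it yields a graph $G$ on $n^{o(\log n)}$ vertices.

Build $(E,3k,t)$ from $G$, rejecting if $t<0$, and run $\mathcal A$ for its allotted time. Accept iff it returns a DT of size at most $g(3k)$ with at most $t$ outliers. This takes time $n^{o(\log n)}$. In the planted case, we accept with probability at least $0.9$ by Lemma 3.2. Otherwise, $G$ is $(K,\Lambda)$-sparse with probability at least $0.9$, and then we reject by Lemma 3.3. This contradicts SPCH.

For the third statement, we may assume that $\varepsilon<1$ is rational. Choose $k\ge20$ such that the inequality of Lemma 3.5 fails for all $d'\le(\sqrt2-\varepsilon)k$, and set $K=2k$. The same argument then applies to $(E_1,k,t')$. ∎

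## 4 Approximation algorithms for DTSO and DTDO

We may assume that $E$ is not uniform. A test that sends all its examples the same way can be removed, so we may also assume that $d\le s\le|E|$. Throughout, let
$$\Delta=2\delta\qquad\text{and}\qquad q=\lceil s/d\rceil,\qquad\text{so that }s\le qd\le2s.$$

### 4.1 Centering the instance

For $c\in\mathbb Z^F$, let $\mathrm{supp}_c(e)$ be the set of features in which $e$ differs from $c$. For $C_0\subseteq F$, we say that $(c,C_0)$ has *height at most $h$* if one of the following holds:

- $|\mathrm{supp}_c(e)\setminus C_0|\le h$ for all examples $e$;
- $|\mathrm{supp}_c(e)\setminus C_0|\le h-1$ for all examples $e$ of one of the two labels.

The next lemma is the source of the exponent $\delta/2$.

**Lemma 4.1.** *In polynomial time, we can find $c$ and $C_0$ with $|C_0|=O(\delta^2)$ such that each $c(f)$ is a value taken by $f$, each $|\mathrm{supp}_c(e)|$ is at most $\Delta$, and either*

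1. *$(c,C_0)$ has height at most $\lfloor\delta/2\rfloor$, or*
2. *$C_0=\emptyset$ and $(c,C_0)$ has height at most $\lceil\delta/2\rceil$.*

*Proof.* Let $c_0$ be any example. In this proof, supports are taken with respect to $c_0$, so they have size at most $2\delta$. Start with $C=\emptyset$, and do the following $4\delta+1$ times for each label. Choose an example $e$ of that label that maximizes $|\mathrm{supp}(e)\setminus C|$, call $\mathrm{supp}(e)\setminus C$ its *petal*, and add the petal to $C$. At the end, $|C|=O(\delta^2)$.

Let $a$ and $b$ be the final maxima of $|\mathrm{supp}(e)\setminus C|$ over the positive and the negative examples, respectively. By symmetry, assume that $a\le b$. Let $p$ be a positive example attaining $a$.

The petals $N_i$ of the chosen negative examples $n_i$ are pairwise disjoint and have size at least $b$. Call $i$ *good* if $N_i\cap\mathrm{supp}(p)=\emptyset$. At least $2\delta+1$ indices are good. For a good $i$, the examples $p$ and $n_i$ differ on $N_i$ and on $\mathrm{supp}(p)\setminus C$. Hence, $a+b\le\delta$.

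If $a=b$, then $b\le\lfloor\delta/2\rfloor$. If $a<b$ and $a+b<\delta$, then $a+1\le\lfloor\delta/2\rfloor$. In both cases, $(c_0,C)$ satisfies the first alternative.

Now let $a<b$ and $a+b=\delta$, so that $a+1\le\lceil\delta/2\rceil$. Let $c$ agree with $p$ on $C$ and with $c_0$ elsewhere. For a good $i$, the differences listed above are all the differences between $p$ and $n_i$. Thus, $|N_i|=b$, and $n_i$ differs from $c$ exactly on $N_i$.

Let $p'$ be any positive example. Its support misses $N_i$ for some good $i$, and on this set both $p'$ and $c$ agree with $c_0$. Therefore, $p'$ and $n_i$ differ in exactly $b+|\mathrm{supp}_c(p')|$ features, which gives $|\mathrm{supp}_c(p')|\le a$. Every negative example then differs from $c$ in at most $a+\delta\le\Delta$ features. Hence, $(c,\emptyset)$ satisfies the second alternative. ∎

Replace each feature $f$, both in $F$ and in $C_0$, by two features with values $\max\{e(f)-c(f),0\}$ and $\max\{c(f)-e(f),0\}$. Up to swapping children, the tests on $f$ correspond exactly to the tests with nonnegative thresholds on these two features. Then replace the values by their ranks.

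From now on, therefore, $c=0$, all values lie in $\{0,\dots,D-1\}$ for $D=D_{max}$, and all thresholds are nonnegative. Every example has at most $\Delta$ nonzero features, and the height is unchanged. For $X\subseteq E$, let $X[f]=\{e\in X: e(f)>0\}$.

### 4.2 The algorithm

Let $C\subseteq F$. A *box* over $C$ is a product of nonempty intervals of the domain, one for each feature of $C$. A *$C$-tree* is a DT that tests only features of $C$, and in which every test cuts the box of its node into two boxes.

For a DT $T$, its *trace* $T^C$ is obtained by replacing every test on a feature outside $C$ by its left subtree. The *spine* of $T$ is its leftmost root-to-leaf path. Thus, $T^C$ is a leaf iff no feature of $C$ is tested on the spine.

We use two mutually recursive procedures, both applied to a nonempty $X\subseteq E$.

**Procedure $\mathrm{Split}(X,C,j)$, for $j\in[2d]$.** For every box $B$ over $C$ that contains an example of $X$, compute $\mathrm{Peel}(X\cap B,C)$. Consider the $C$-trees with at most $qj$ leaves and depth at most $d$, with each leaf that receives an example replaced by the tree computed for its box. Return one with the fewest outliers on $X$.

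**Procedure $\mathrm{Peel}(X,C)$.** Run the following for each of the two labels $\sigma$, and return the candidate with the fewest outliers on $X$.

Let $\mathrm{gain}(T,X')=\mathrm{out}(\sigma,X')-\mathrm{out}(T,X')$, where $\sigma$ also denotes a single leaf with that label. Set $X_0=X$, and give every feature outside $C$ the *load* 0. For $i=0,1,\dots,2\Delta d$, perform these steps.

1. *Recurse.* For $f\notin C$ with $X_i[f]\ne\emptyset$ and for $j\in[2d]$, let
$$T_{i,f,j}=\mathrm{Split}(X_i[f],C\cup\{f\},j),\qquad\gamma_i(f,j)=\mathrm{gain}(T_{i,f,j},X_i[f]).$$
If $j=0$ or $X_i[f]=\emptyset$, let $\gamma_i(f,j)=0$.

2. *Allocate.* An *allocation* is a map $\alpha:F\setminus C\to\{0,\dots,2d\}$ with $\sum_f\alpha(f)\le8\Delta d$. Its *value* is $\sum_f\gamma_i(f,\alpha(f))$. Find an allocation $\alpha_i$ of maximum value $\Gamma_i$. Write $w_i(f)=\gamma_i(f,\alpha_i(f))$ and $S_i=\{f:\alpha_i(f)>0\}$. We choose $\alpha_i$ so that $w_i(f)>0$ for all $f\in S_i$.

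3. *Merge.* Build a DT $M_i$ that first tests all features of $S_i$ with threshold 0. This creates a *cell* for each $Y\subseteq S_i$, holding the examples of $X_i$ whose nonzero features in $S_i$ are exactly $Y$. In this cell, place whichever of the following has the fewest outliers there: the leaf $\sigma$, or a tree $T_{i,f,\alpha_i(f)}$ with $f\in Y$. In the latter case, replace its tests on $S_i\setminus Y$ by their left subtrees.

4. *Record a candidate.* Let $f_0,\dots,f_{i-1}$ be the features chosen in Step 5 of the earlier rounds. Find $j_0,\dots,j_{i-1}\in[2d]$ with sum at most $4\Delta d$ that maximize $\sum_k\gamma_k(f_k,j_k)$. The candidate tests $f_0,\dots,f_{i-1}$ with threshold 0 along its spine and then continues with $M_i$. The right subtree of the test on $f_k$ is $T_{k,f_k,j_k}$.

5. *Raise the loads.* If $\Gamma_i=0$, stop. Otherwise, raise the loads of all $f\in S_i$ simultaneously at rates $w_i(f)$, until some $f_i\in S_i$ has load 1. Set $X_{i+1}=X_i\setminus X_i[f_i]$.

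No load ever exceeds 1. The features $f_i$ are distinct, because $X_{i'}[f_i]=\emptyset$ for $i'>i$. In both procedures, a subtree that would receive no example is not built, and a leaf takes its place.

The algorithm calls $\mathrm{Split}(E,C_0,2d)$. In every call, all examples of $X$ are nonzero on all of $C\setminus C_0$. Hence, $|C\setminus C_0|\le\Delta$, and the recursion terminates.

### 4.3 The number of outliers

First, we show that merging loses at most a factor of $\Delta$, regardless of cancellations.

**Lemma 4.2.** $\mathrm{gain}(M_i,X_i)\ge\Gamma_i/\Delta$.

*Proof.* For $f\in Y$, let $g_{Y,f}$ be the gain of $T_{i,f,\alpha_i(f)}$ on the cell of $Y$. A nonempty cell has $|Y|\le\Delta$. The gain of $M_i$ on it is at least 0 and at least each $g_{Y,f}$, so it is at least $\frac1\Delta\sum_{f\in Y}g_{Y,f}$. The cells with $f\in Y$ partition $X_i[f]$, so $\sum_{Y\ni f}g_{Y,f}=w_i(f)$. Summing over all cells proves the claim. ∎

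Next, we compare $\alpha_i$ with an arbitrary small allocation.

**Lemma 4.3.** *Let $P\subseteq F\setminus C$, and let $j^*:P\to[2d]$ have sum at most $2d$. Then*
$$\sum_{f\in P}\gamma_i(f,j^*(f))\le\frac{\Gamma_i}{2\Delta}+\sum_{f\in P}w_i(f).$$

*Proof.* We first find a set $Z$ with $\sum_{f\in Z}w_i(f)\le\Gamma_i/(2\Delta)$ and $\sum_{f\notin Z}\alpha_i(f)\le8\Delta d-2d$. If $\sum_f\alpha_i(f)\le8\Delta d-2d$, take $Z=\emptyset$. Otherwise, greedily form $2\Delta$ disjoint groups of features, each with total $\alpha_i$ in $[2d,4d)$. This is possible because $2\Delta-1$ such groups use less than $8\Delta d-4d$. Let $Z$ be the group with the least total $w_i$.

The map that equals $j^*$ on $P$, equals 0 on $Z\setminus P$, and equals $\alpha_i$ elsewhere is an allocation. Since $w_i\ge0$, its value is at least
$$\sum_{f\in P}\gamma_i(f,j^*(f))+\Gamma_i-\sum_{f\in P}w_i(f)-\frac{\Gamma_i}{2\Delta}.$$
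This value is at most $\Gamma_i$, and the claim follows. ∎

We can now prove the central lemma.

**Lemma 4.4.** *For every call and every $(s,d)$-tree $T$, the following hold.*

1. *If $|T^C|<qj$, then $\mathrm{out}(\mathrm{Split}(X,C,j),X)\le\mathrm{out}(T,X)$.*
2. *If $T^C$ is a leaf, then $\mathrm{out}(\mathrm{Peel}(X,C),X)\le\mathrm{out}(T,X)$.*

*Proof.* We use induction over the recursion.

For the first statement, deleting the redundant tests of $T^C$ gives one of the $C$-trees considered by Split. Let $l$ be one of its leaves, with box $B$. In $T$, replace each test on a feature of $C$ along the path to $l$ by its child subtree that contains $l$. The resulting $(s,d)$-tree agrees with $T$ on $X\cap B$, and its trace is a leaf. By induction, $\mathrm{Peel}(X\cap B,C)$ has at most $\mathrm{out}(T,X\cap B)$ outliers on $X\cap B$. Summing over the leaves proves the statement.

For the second statement, consider the run in which $\sigma$ is the label of the leaf on the spine of $T$. Let $P$ be the set of features tested on the spine, so that $P\cap C=\emptyset$ and $|P|\le d$. For $f\notin C$, set
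$$j^*(f)=\big\lfloor|T^{C\cup\{f\}}|/q\big\rfloor+1,\qquad\text{so that }|T^{C\cup\{f\}}|<qj^*(f).$$
Every test node of $T^{C\cup\{f\}}$ is a spine node of $T$ that tests $f$, or lies in the right subtree of such a node. These sets of test nodes are disjoint for different $f$. Hence,
$$\sum_{f\notin C}(j^*(f)-1)\le s/q\le d.\tag{1}$$
In particular, each $j^*(f)$ lies in $[2d]$, and $\sum_{f\in P}j^*(f)\le2d$.

**Claim.** *In some round $i$, we have $\Gamma_i\ge\Delta\cdot\mathrm{gain}(T,X_i)$.*

*Proof of the claim.* For $f\in P$, obtain $T_f$ from $T$ by putting the leaf $\sigma$ in place of the right subtree of every spine node that does not test $f$. Then $T_f$ is an $(s,d)$-tree with $T_f^{C\cup\{f\}}=T^{C\cup\{f\}}$. It agrees with $T$ on the examples that leave the spine at a test on $f$, all of which are nonzero on $f$. It answers $\sigma$ on all other examples. By induction and Lemma 4.3,
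$$\mathrm{gain}(T,X_i)=\sum_{f\in P}\mathrm{gain}(T_f,X_i[f])\le\sum_{f\in P}\gamma_i(f,j^*(f))\le\frac{\Gamma_i}{2\Delta}+\sum_{f\in P}w_i(f).$$

Suppose that the claim fails. Then $\sum_{f\in P}w_i(f)>\Gamma_i/(2\Delta)$ in every round. In particular, $\Gamma_i>0$, so all $2\Delta d+1$ rounds are completed, and the total load reaches at least $2\Delta d+1$. In each round, at least a $1/(2\Delta)$ fraction of the added load goes to $P$. Hence, the total load of $P$ exceeds $d$. This is impossible, since $|P|\le d$ and no load exceeds 1. ◇

Consider the candidate of the round $i$ given by the claim. By (1), we have $\sum_{k<i}j^*(f_k)\le i+d\le4\Delta d$, so the choice $j_k=j^*(f_k)$ is allowed in Step 4. By induction, $\gamma_k(f_k,j^*(f_k))\ge\mathrm{gain}(T,X_k[f_k])$. Together with Lemma 4.2, this shows that the gain of the candidate on $X$ is at least
$$\sum_{k<i}\mathrm{gain}(T,X_k[f_k])+\mathrm{gain}(T,X_i)=\mathrm{gain}(T,X).\qquad∎$$

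### 4.4 Size, depth, and running time

For a node $v$, let $R(v)$ be the set of features at which the path from the root to $v$ turns right. Every example that reaches $v$ is nonzero on all of $R(v)$. Set $W=32\Delta qd\le128\delta s$, and define
$$\Phi_C(T)=\sum_{l\text{ a leaf of }T}W^{-|R(l)\setminus C|}.$$
Replacing a subtree by a leaf does not increase $\Phi_C$, because the new leaf contributes as much as the leftmost leaf of that subtree.

**Lemma 4.5.** $\Phi_C(\mathrm{Peel}(X,C))\le3$ *and* $\Phi_C(\mathrm{Split}(X,C,j))\le3qj$.

*Proof.* We again use induction over the recursion. Split attaches at most $qj$ trees, each a leaf or an output of Peel, to a tree that tests only features of $C$. This gives the second bound.

Consider a candidate of Peel. The right subtree of the test on $f_k$ contributes $\Phi_{C\cup\{f_k\}}(T_{k,f_k,j_k})/W\le3qj_k/W$. Together, these subtrees contribute at most $3q\cdot4\Delta d/W=3/8$.

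It remains to bound $\Phi_C(M_i)$. Since $|S_i|\le8\Delta d\le W/4$, we have
$$\eta:=\sum_{Y\subseteq S_i}W^{-|Y|}=(1+1/W)^{|S_i|}\le e^{1/4}<\tfrac43.$$
The cells that hold a single leaf contribute at most $\eta$.

Now fix $f\in S_i$ and a leaf $l$ of $T_{i,f,\alpha_i(f)}$, and let $Z=\{f\}\cup(R(l)\setminus C)$. A copy of $l$ occurs in the cell of $Y$ only if $Z\cap S_i\subseteq Y$. Such a set $Y$ is determined by $Y\setminus Z$, and the copy contributes $W^{-|Z|-|Y\setminus Z|}$. Hence, all copies of $l$ contribute at most $\eta W^{-|Z|}$. Summing over $l$ gives at most $\eta\cdot3q\alpha_i(f)/W$, and summing over $f$ gives at most $\frac34\eta$.

The total is at most $\frac38+\frac74\cdot\frac43<3$. ∎

*Proof of Theorem 1.2.* Let $T_0=\mathrm{Split}(E,C_0,2d)$. Since $s<2qd$, Lemma 4.4 shows that $T_0$ has no more outliers than any $(s,d)$-tree. Replace every subtree that receives a uniform collection by a correctly labeled leaf, and remove every test that sends all its examples the same way. We return the resulting tree $T$. Neither the depth nor the number of outliers has increased.

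*Depth.* Above its recursive calls, Split adds at most $d$ levels and Peel adds at most $2\Delta d+8\Delta d$ levels. When $|C\setminus C_0|=\Delta$, Peel returns a leaf. Hence,
$$dep(T)\le(\Delta+1)d+10\Delta^2d\le43\delta^2d.$$

*Size.* Let $h$ be the bound on the height given by Lemma 4.1. Map each test node $v$ of $T$ to the leftmost leaf $l$ of its right subtree in $T_0$. This map is injective, and $R(l)=R(v)\cup\{f(v)\}$ in $T_0$. Examples of both labels reach $v$, and some example reaches its right child. Under either condition in the definition of height, it follows that $|R(l)\setminus C_0|\le h$. Therefore, by Lemma 4.5,
$$|T|\le W^h\,\Phi_{C_0}(T_0)\le3pW^h,$$
where $p$ is the number of leaves of the $C_0$-tree chosen in the first call.

In the first alternative of Lemma 4.1, we have $h=\lfloor\delta/2\rfloor$ and $p\le2qd\le W$. In the second, we have $h=\lceil\delta/2\rceil$ and $p=1$. Both give $|T|\le3W^{\lfloor\delta/2\rfloor+1}$. Moreover, we always have $p\le D^{|C_0|}$ and $h\le\lceil\delta/2\rceil$, which gives the other bound on the size.

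*Running time.* Every call has $|C|\le\kappa:=|C_0|+\Delta=O(\delta^2)$, so an example lies in at most $\omega:=D^{2\kappa}$ boxes over $C$. A call of Split passes a given example to at most $\omega$ calls of Peel. A call of Peel passes it to at most $2(2\Delta d+1)\cdot\Delta\cdot2d$ calls of Split. Every call receives an example, so there are at most $|E|\cdot(O(\delta^2d^2)\,\omega)^{\Delta+1}$ calls.

The optimization in Split is a dynamic program as in [9], indexed by a box that contains an example, a number of leaves, and a depth. Steps 2 and 4 of Peel are knapsack problems with capacity $O(\Delta d)$. The loads are rationals with $O(\Delta d\log|E|)$ bits. Every test node that we build receives an example, so all trees have polynomial size. Thus, apart from its recursive calls, each call takes time polynomial in $\omega$ and $\|E\|$. ∎

### 4.5 An FPT algorithm wrt $d+\delta_{max}$

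The factor $D^{O(\delta^3)}$ comes only from the number of boxes. We reduce this number using the multilevel intervals known from range searching [2]. A related restriction, to dyadic intervals, is used for decision trees in [3].

Let $L=\kappa(\Delta+1)=O(\delta^3)$ and $\beta=\lceil D^{1/L}\rceil$, and regard the domain as the integer interval $[0,\beta^L)$. An interval $[x,y)$ is *canonical of order $i$*, for $0\le i<L$, if $\beta^i$ divides $x$ and $y$ and no multiple of $\beta^{i+1}$ lies strictly between them. A value lies in at most $L\beta^2$ canonical intervals. A box is *canonical* if all its intervals are, and a $C$-tree is *canonical* if the boxes of all its nodes are. Let $\mu=(2L+1)^\kappa$.

**Lemma 4.6.** *Let $|C|\le\kappa$, and let $T$ be a $C$-tree with $p$ leaves and depth at most $d$. There is a canonical $C$-tree with at most $\mu p$ leaves and depth at most $2Ld$, each of whose leaf boxes lies in a leaf box of $T$.*

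*Proof.* Write $\lfloor\xi\rfloor_i$ and $\lceil\xi\rceil_i$ for $\xi$ rounded down and up to a multiple of $\beta^i$. We simulate $T$ from the root, maintaining a node $v$ of $T$ and a canonical box inside the box of $v$. The whole domain is canonical of order $L-1$.

Suppose that $v$ tests whether $e(f)<\xi$, and that the current interval $[x,y)$ of $f$ has order $i$. If $x<\xi<y$, cut it at $\lfloor\xi\rfloor_i$ and $\lceil\xi\rceil_i$, omitting trivial cuts. All intervals that arise are canonical of order $i$. If one of the pieces still has $\xi$ strictly inside, then it is $[\lfloor\xi\rfloor_i,\lceil\xi\rceil_i)$ and $i\ge1$. This piece is also canonical of order $i-1$, and we repeat with it. After at most $2L$ cuts, each piece lies on one side of $\xi$, and we continue in it with the corresponding child of $v$. This gives the bound on the depth.

Consider a leaf of $T$ whose interval for $f$ is $[x,y)$. Each of its ancestors that tests $f$ has $\xi\le x$ or $\xi\ge y$. A rounding of such a $\xi$ that lies strictly between $x$ and $y$ equals $\lceil x\rceil_i$ or $\lfloor y\rfloor_i$ for some $i<L$. Hence, the new leaf boxes inside this leaf are disjoint unions of cells of a grid with at most $2L+1$ intervals per feature. There are at most $\mu$ of them. ∎

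*Proof of Theorem 1.3.* Let Split consider only canonical boxes, and let it optimize over the canonical $C$-trees with at most $\mu qj$ leaves and depth at most $2Ld$.

Lemma 4.4 remains true. In the proof of its first statement, we refine the $C$-tree by Lemma 4.6, and the comparison tree constructed for a box $B$ serves equally well for every box inside $B$.

Lemma 4.5 and the size analysis hold with $\mu q$ in place of $q$. Thus,
$$|T|\le3(128\mu\delta s)^{\lfloor\delta/2\rfloor+1}=2^{O(\delta^4)}s^{\lfloor\delta/2\rfloor+1}.$$
The depth is at most $(\Delta+1)\cdot2Ld+10\Delta^2d=O(\delta^4d)$.

Finally, we may now take $\omega=(L\beta^2)^\kappa$. Since $\beta\le2D^{1/L}$, we get $\omega^{\Delta+1}=(L\beta^2)^L\le(4L)^LD^2$. Each call takes time polynomial in $\omega$, $\mu$ and $\|E\|$, and the stated running time follows. ∎

## 5 Conclusion

When $\delta_{max}$ is bounded, the exponential dependence on $t$ in [5] can be traded for a larger tree without admitting a single extra outlier. The two objectives, which behave alike in the hardness and FPT theorems of [5], then separate. Depth costs a constant factor, while size costs a polynomial whose degree, under SPCH, is about $\delta_{max}/2$.

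The domain size, which is irrelevant to fixed-parameter tractability for $t=0$ [4], also matters again. For $\delta_{max}=2$, linear size suffices on bounded domains, whereas under SPCH quadratic size is necessary in general.

One family of cases remains open. Our CI $E_2$ needs an even $r$, because the empty set and the largest sets of a block must have opposite labels.

**Question 5.1.** *For a fixed $\delta_{max}$ divisible by 4, can DTSO on arbitrary domains be solved with size $O(s^{\delta_{max}/2})$ in FPT time?*

It would also be interesting to determine the best ratio for the depth as a function of $\delta_{max}$, and to derive Theorem 1.1 from $\mathsf{FPT}\ne\mathsf{W[1]}$ alone.
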